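\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1}.}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Linear pieces of a conditional mode estimator]{The number of linear pieces of the quantile regression estimator of the conditional mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
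Ota, Kato and Hara estimate the conditional mode by minimizing a difference quotient, with bandwidth $h$, of the regression quantile process. As a function of the regressors, their estimator is piecewise linear and discontinuous. We ask how many pieces it has. On a $q$-dimensional polytope of design points there are exactly two regimes. If the mode is a fixed conditional quantile, the expected number of pieces is asymptotic to a constant times $\Lambda^q$, where $\Lambda$ is logarithmic in the resolution of the search grid. Otherwise it is asymptotic to a constant times $(nh^2)^{1/3}\Lambda^{q-1}$, and a law of large numbers holds. Both constants are explicit, and the average piece has the face numbers of a permutohedron. In the second regime the jumps calibrate the error: the estimate plus or minus about $2.10$ times its average nearby jump is an asymptotic $95\%$ confidence interval.
\end{abstract}
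\maketitle

\section{Introduction}

Modal regression describes the most likely value of an outcome given regressors. It is useful when the conditional law is skewed, so that its mean and median lie away from its peak. Kernel estimators of the conditional mode \cite{Chen} converge slowly when there are several regressors, and linear modal regression \cite{KS,YL} leads to a non-convex problem. Ota, Kato and Hara \cite{OKH} avoid both difficulties. They fit linear regression quantiles and, at a design point $x$, report the fitted quantile at which a difference quotient with bandwidth $h$ is smallest. At a fixed $x$ the error is of order $\delta=(nh^2)^{-1/3}$ and has a Chernoff limit. Smoothed variants are studied in \cite{FH,ZKR}.

In this paper we look at the estimator as a function of $x$. Its objective is linear in $x$, so the design space splits into convex polyhedra, on each of which a single regression quantile is selected. The fitted surface is thus a patchwork of hyperplanes. \emph{How many pieces does it have?} Equivalently, how many of the computed regression quantiles does the estimator ever use? We are not aware of earlier work on this question.

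The answer depends on the quantile level of the mode. Let $\eta$ be the mesh of the search grid and put $\Lambda=\log(\delta/\eta)$. If the level does not depend on $x$, as in location-scale models, a $q$-dimensional region contains on average of order $\Lambda^q$ pieces. In every other model it contains of order $\delta^{-1}\Lambda^{q-1}$ pieces. The dimension therefore affects only a logarithmic factor. Theorem \ref{thm} gives the exact constants, for faces of every dimension and for meshes down to $1/n$ times a power of $\log n$.

The count has a use in inference. The scale of the Chernoff limit involves the third derivative of the conditional quantile function, and \cite{OKH} report that the estimates entering this scale are unstable. We show that, when the modal level varies, the average jump of the fitted surface estimates the whole scale up to a universal factor. This gives a confidence interval that needs neither further derivative estimates nor resampling.

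Two lines of earlier work are closest. The pieces correspond to vertices of the convex hull of a random curve. Baxter \cite{Baxter} found the expected number of edges of the hull of a planar random walk, and Kabluchko, Vysotsky and Zaporozhets \cite{KVZ} found all expected face numbers in every dimension. Their formulas concern the whole hull and rest on exchangeable increments. Our curve has dependent increments and a parabolic drift, and only part of its hull is seen. Groeneboom \cite{G11} treats a parabolic drift in one dimension. He finds the mean number of vertices of the concave majorant of Brownian motion minus a parabola, relates it to the variance of Chernoff's distribution, and proves a central limit theorem. Our second regime extends his formula for the mean to every dimension, and our first is a local version of the asymptotics in \cite{KVZ}. The idea of reading a standard error from the pieces of an estimator appears, for isotonic regression, in \cite{DHZ}.

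The main technical difficulty is that every scale between $\eta$ and $\delta$ contributes equally to $\Lambda$. The Bahadur representation cannot resolve increments over less than $n^{-1/2}$, so we couple the regression quantile process to a Gaussian walk by revealing the data below a moving hyperplane. We count faces in the Gaussian model by the Kac--Rice formula and then show that the count is stable under the coupling error. We borrow the cyclic shifts of \cite{Baxter}, the device of counting faces at their lowest vertices \cite{Ziegler}, and the use of Gaussian integration by parts to count pieces \cite{MW}.

Section \ref{sec:setup} defines the pieces, and Section \ref{sec:main} states the results. Section \ref{sec:ex} evaluates them in two models, and Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Setup and estimator}\label{sec:setup}

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, where $X\in\R^d$ has first coordinate $1$. Write $\X$ for the convex hull of the support of $X$. We assume that the conditional $\tau$-quantile of $Y$ given $X=x$ is $x^T\beta(\tau)$. The sparsity function $s_x(\tau)=x^T\beta'(\tau)$ is the reciprocal of the conditional density at that quantile. We call its minimizer $\tau_x$ the \emph{modal level}. The conditional mode is $m(x)=x^T\beta(\tau_x)$.

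Let $\hat\beta(\tau)$ be the regression quantile of \cite{KB}. We take it to be a basic solution, that is, one which interpolates $d$ observations with linearly independent regressors. Fix $\varepsilon\in(0,1/2)$ and a grid $\mathcal T=\eta\Z\cap[\varepsilon,1-\varepsilon]$. The estimator of \cite{OKH}, computed by grid search, is
\[
D(\tau)=\frac{\hat\beta(\tau+h)-\hat\beta(\tau-h)}{2h},\qquad
\hat\tau_x\in\argmin_{\tau\in\mathcal T}x^TD(\tau),\qquad
\hat m(x)=x^T\hat\beta(\hat\tau_x).
\]

Fix a convex polytope $\X_0\subset\X$ of dimension $q\ge1$. For example, $\X_0$ is a segment if only one regressor is varied. Call $T\subset\mathcal T$ \emph{active} if there is an $x\in\X_0$ at which every $\tau\in T$ minimizes $x^TD(\tau)$. Let $N_j$ be the number of active sets of size $j+1$, and put $N=N_0$.

\begin{remark}[Pieces and faces]\label{rem:gp}
If the vectors $D(\tau)$ are in general position, then $N$ is the number of linear pieces of $\hat m$ on $\X_0$, and $N_j$ is the number of faces of codimension $j$ along which $j+1$ pieces meet. Under the assumption below, general position holds outside an event whose probability is smaller than every power of $1/n$. Indeed, by Lemma \ref{lem:couple} the hyperplanes fitted at different grid levels do not cross over $\X$, so they interpolate disjoint sets of observations. For any fixed disjoint sets, the resulting vectors $D(\tau)$ have a joint density given the regressors.
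\end{remark}

\section{Limit theorems}\label{sec:main}

\subsection{The number of pieces}

Recall that $\delta=(nh^2)^{-1/3}$ and $\Lambda=\log(\delta/\eta)$. Throughout, $K$ is a sufficiently large constant depending only on $d$.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item[(i)] $X$ is bounded and $\Sigma=\E[XX^T]$ is positive definite.
\item[(ii)] $\beta$ has four continuous derivatives on $(0,1)$, and $s_x(\tau)>0$ on $\X\times(0,1)$.
\item[(iii)] For $x\in\X_0$, the minimizer $\tau_x$ is unique, lies in $(\varepsilon,1-\varepsilon)$, and satisfies $v_x:=s_x''(\tau_x)/2>0$.
\item[(iv)] $h\asymp n^{-\kappa}$ for some $\kappa\in(1/8,1/5)$.
\item[(v)] $h/\eta$ is an integer, $\eta=o(\delta)$, and $n\eta\ge(\log n)^K$.
\end{enumerate}
\end{assumption}

Condition (i) is stronger than the moment condition in \cite{OKH}. Condition (iv) covers all the polynomial bandwidths allowed there. The upper bound on $\eta$ in (v) makes the grid invisible in the pointwise limit law.

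The next lemma explains why there are only two regimes.

\begin{lemma}\label{lem:levels}
For $x\in\X_0$ and $\tau\in\{\tau_{x'}:x'\in\X_0\}$, we have $\sign(x^T\beta''(\tau))=\sign(\tau-\tau_x)$.
\end{lemma}

Thus either the modal level is constant on $\X_0$, or each level set $\X_\tau=\{x\in\X_0:\tau_x=\tau\}$ is the intersection of $\X_0$ with a hyperplane not containing $\X_0$. Define
\[
J(\tau)=\E\Big[\frac{XX^T}{s_X(\tau)}\Big],\qquad
\Omega(\tau)=\tfrac12J(\tau)^{-1}\Sigma J(\tau)^{-1},\qquad
\sigma_x^2=x^T\Omega(\tau_x)x.
\]
For $\tau$ in the range of the modal level, let $G$ be a random vector in $\operatorname{span}(\X_0)\cap\beta''(\tau)^\perp$ with density proportional to $\exp(-g^T\Omega(\tau)g/2)$. Let $\omega_\tau$ be the law of $G/G_1$. This is a Cauchy distribution of dimension $q$ in the first regime and $q-1$ in the second. In dimension zero it is a unit mass.

Let $Z=\argmin_t\{B(t)+t^2\}$, where $B$ is two-sided standard Brownian motion, so that $Z$ has Chernoff's distribution. Put
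\[
k_1=8\,\E[Z^2]\approx2.1085,\qquad c_{q,j}=j!\genfrac\{\}{0pt}{}{q+1}{j+1}.
\]
Here $k_1$ is the constant of \cite{G11}, and $\E[Z^2]$ is tabulated in \cite{GW}. The braces denote a Stirling number of the second kind, so $c_{q,0}=1$.

\begin{theorem}[Number of pieces]\label{thm}
Suppose that Assumption \ref{as} holds, and let $0\le j\le q$.
\begin{enumerate}
\item[(a)] If $\tau_x=\tau_0$ for all $x\in\X_0$, then
\[
\E[N_j]\sim c_{q,j}\,\frac{\Lambda^q}{q!}\;\omega_{\tau_0}(\X_0).
\]
\item[(b)] Otherwise,
\[
\E[N_j]\sim c_{q,j}\,k_1(nh^2)^{1/3}\frac{\Lambda^{q-1}}{(q-1)!}
\int\!\!\int_{\X_\tau}\Big(\frac{v_x}{\sigma_x}\Big)^{2/3}\omega_\tau(dx)\,d\tau .
\]
The integral is positive and finite, and $N/\E[N]\to1$ in $L^1$.
\end{enumerate}
\end{theorem}

\begin{remark}[The average piece]
A face of codimension $j$ belongs to $j+1$ pieces. In both regimes the mean number of such faces per piece, $(j+1)\E[N_j]/\E[N]$, tends to $(j+1)!\genfrac\{\}{0pt}{}{q+1}{j+1}$. These are the face numbers of the $q$-dimensional permutohedron. In particular, the average piece has $2^{q+1}-2$ neighbors and $(q+1)!$ corners, whatever the model. The same ratios follow from \cite{KVZ} for random walk hulls.
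\end{remark}

Removing the grid does not change the orders beyond logarithmic factors.

\begin{proposition}[Exact minimization]\label{prop}
Suppose that Conditions (i)--(iv) hold. Let $N^*$ be the number of distinct vectors $D(\tau)$ that minimize $x^TD(\tau)$ over the whole interval $[\varepsilon,1-\varepsilon]$ for some $x\in\X_0$. There is a constant $C$ such that, for large $n$, $\E[N^*]\le(\log n)^C$ in case (a) and $(\log n)^{-C}\le\delta\,\E[N^*]\le(\log n)^C$ in case (b).
\end{proposition}

\subsection{Inference}

By Theorem 1 of \cite{OKH}, the limit law of $(\hat m(x)-m(x))/\delta$ is that of $s_x(\tau_x)(\sigma_x/v_x)^{2/3}Z$. The slope of $\hat m$ within a piece estimates $\beta(\tau_x)$. The rest of the variation of $m$, which comes from the change in $\tau_x$, has to be carried by the jumps. This fixes their total along a segment, and Theorem \ref{thm} gives their number. The ratio turns out to be proportional to the unknown scale.

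\begin{corollary}[Jumps as standard errors]\label{cor}
Suppose that Assumption \ref{as} holds for a segment $\X_0=\{x+ue:|u|\le r_0\}$ on which the modal level is not constant. Let $r_n\to0$ with $r_n\ge(\log n)^K\delta$. Let $\bar\Delta_n$ be the absolute value of the average signed jump of $u\mapsto\hat m(x+ue)$ on $[-r_n,r_n]$. Then
\[
\frac{k_1\bar\Delta_n}{\delta}\stackrel{\Prob}{\to}s_x(\tau_x)\Big(\frac{\sigma_x}{v_x}\Big)^{2/3}
\qquad\text{and}\qquad
\frac{\hat m(x)-m(x)}{k_1\bar\Delta_n}\stackrel{d}{\to}Z .
\]
\end{corollary}

The $0.975$-quantile of $Z$ is about $0.9982$ \cite{GW}. Up to rounding, an asymptotic $95\%$ confidence interval for $m(x)$ is therefore
\[
\big[\,\hat m(x)\pm2.105\,\bar\Delta_n\,\big].
\]

\section{Examples}\label{sec:ex}

\subsection{A location model}
Let $Y=X^T\gamma+U$ with $U$ independent of $X$. The modal level is constant and $\Omega$ is proportional to $\Sigma^{-1}$, so the constant in Theorem \ref{thm}(a) does not involve the law of $U$. Take one uniform regressor and $\X_0=\X$. Then $\omega_{\tau_0}(\X_0)=(2/\pi)\arctan\sqrt3=2/3$, and $\E[N]\sim2\Lambda/3$. With $h\asymp n^{-1/6}$ and the finest admissible grid, this is $(14/27)\log n$.

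\subsection{A varying modal level}
The second simulation design of \cite{OKH} has $\beta(\tau)=(\tau^3/3,-(\tau-1)^2)^T$ and a regressor uniform on $(0,1)$. Here $\tau_x=x_2$ and $v_x=1$. On an interval $[a,b]\subset(\varepsilon,1-\varepsilon)$,
\[
(nh^2)^{-1/3}N\stackrel{\Prob}{\to}k_1\int_a^b\sigma_x^{-2/3}\,dx_2 .
\]
With $h\asymp n^{-1/6}$ there are of order $n^{2/9}$ pieces, for every admissible grid.

\section{Discussion}\label{sec:disc}

We have found the asymptotic number of pieces of the estimator of \cite{OKH} and of their faces, and used the count to studentize the estimator. Two refinements are not proved here. In case (a) we obtain the mean but not a law of large numbers. For exact minimization we obtain the order only up to logarithmic factors, although we expect Theorem \ref{thm} to hold there with $\Lambda=\log(n\delta)$. The confidence interval requires a varying modal level, and we have not examined its behavior in finite samples.

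\appendix
\section{Proofs}

\subsection{Preliminaries}

Put $L=\log n$ and $\theta=\eta/\delta$, so that $\Lambda=\log(1/\theta)\to\infty$ and $\Lambda\le L$. Let $\T=\theta\Z\cap[-L^3,L^3]$. Constants $c,C>0$ may change from line to line. We write $A\prec A'$ if $A\le L^CA'$ for large $n$, with an exponent depending only on $d$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-C})$ for every $C$. Our counts are at most polynomial in $n$, so such complements can be ignored in expectations. The standard normal density and distribution function are $\phi$ and $\Phi$.

We use the following standard facts. In the first three, $S_i$ is a standard Gaussian random walk; see \cite[Chapter XII]{Feller} for the underlying fluctuation theory.
\begin{enumerate}
\item[(F1)] $\Prob(S_i\ge-x\text{ for all }i\le k)\le C(1+x)/\sqrt k$ for $x\ge0$.
\item[(F2)] Given $S_k=0$, the event $\{S_i>0\text{ for }0<i<k\}$ has probability $1/k$ and is independent of the range of the path. Indeed, exactly one cyclic shift is positive.
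\item[(F3)] $\Prob(S_i+\mu i>0\text{ for all }i\ge1)\le\sqrt{2\pi}\,\mu$ for $\mu>0$. Indeed, by duality and Wald's identity this probability is $\mu$ divided by the mean ladder height, which is at least $\E[S_1^+]$.
\item[(F4)] Let $P$ be a standard Gaussian measure. If $P(A)\le\pi_0\le1$ and $\|u\|^2\log(e/\pi_0)=O(1)$, then $|P(A+u)-P(A)|\le C\pi_0\|u\|\sqrt{\log(e/\pi_0)}$. This follows from the Neyman--Pearson bound $|\Phi^{-1}(P(A+u))-\Phi^{-1}(P(A))|\le\|u\|$.
\item[(F5)] (Kac--Rice formula \cite[Chapter 6]{AW}.) Let $\xi$ be a smooth Gaussian map from an open subset of $\R^q$ to $\R^q$, such that $\xi(y)$ has a density $f_y$. Let $\chi(y)$ be the indicator of an open condition on continuous fields jointly Gaussian with $\xi$. The expected sum of $\chi$ over the nondegenerate zeros of $\xi$ is $\int\E[|\det\xi'(y)|\chi(y)\mid\xi(y)=0]f_y(0)\,dy$.
\item[(F6)] (Zaitsev \cite{Zaitsev}, combined with Strassen's theorem.) Let $U$ be a sum of independent centered vectors in $\R^d$ of norm at most $C_1$. For each $\lambda>0$ it can be coupled with a centered Gaussian vector $U'$ of the same covariance so that $\Prob(\|U-U'\|>\lambda)\le Ce^{-c\lambda}$. The constants depend only on $d$ and $C_1$.
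\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:levels}]
By uniqueness and compactness, $\tau_x$ is continuous and there is $c>0$ such that $s_x''(\tau)\ge c$ whenever $|\tau-\tau_x|\le c$. The identity holds for such pairs. Now let $\tau=\tau_{x'}$ and move $x$ along a segment starting at $x'$. The affine function $x^T\beta''(\tau)$ starts at zero, so its sign is constant afterwards. The continuous function $\tau-\tau_x$ starts at zero and has that sign whenever it lies in $[-c,c]$. Hence it has that sign throughout.
\end{proof}

\subsection{A Gaussian model}

Let $\cP\subset\R^q$ be a polytope with at most $M_0$ faces, and let $W$ be a two-sided standard Brownian motion in $\R^d$. Let $a,v:\R^q\to\R$ and $p:\R^q\to\R^d$ be affine maps, and put $\sigma=\|p\|$. Consider the affine functions
\[
g_t(y)=a(y)t+v(y)t^2+p(y)^TW(t),\qquad y\in\cP,\ t\in\T .
\]
Assume that $\cP$ and the coefficients of $a,v,p$ are bounded by $M$, and that $v,\sigma\ge1/M$ on $\cP$. All estimates in this subsection are uniform for fixed $M$ and $M_0$. For a family $f=(f_t)$, let $N_j(f)$ be the number of sets of $j+1$ indices that are minimal together at some point of $\cP$.

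Let $\Gamma$ be the Jacobian matrix of $p/\sigma$, and put
\[
\omega(dy)=2|\mathbb S^q|^{-1}\det(\Gamma^T\Gamma)^{1/2}\,dy ,
\]
where $|\mathbb S^q|$ is the area of the $q$-dimensional unit sphere. In dimension zero, $\omega$ is a unit mass. Unless $\omega=0$, the map $p/\sigma$ is injective into a hemisphere, so $\omega(\cP)\le1$.

\begin{lemma}[Gaussian count]\label{lem:gauss}\leavevmode
\begin{enumerate}
\item[(a)] If $\Gamma^T\Gamma\ge I/M$ on $\cP$, then $\E[N_j(g)]=c_{q,j}\Lambda^q\{\omega(\cP)+o(1)\}/q!$.
\item[(b)] Suppose that $y=(a,y')$ and that $v,p$ depend only on $y'\in\R^{q-1}$. Define $\Gamma'$ and $\omega'$ as above in the variable $y'$, and assume that $\Gamma'^T\Gamma'\ge I/M$. Then
\[
\bigg|\frac{\E[N_j(g)]}{\Lambda^{q-1}}-\frac{c_{q,j}}{(q-1)!}\int_{\cP}\frac{k_1\,da\,\omega'(dy')}{2v^{1/3}\sigma^{2/3}}\bigg|\le2^qM_0+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
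We let the indices range over all of $\theta\Z$. This changes the expectations by $o(1)$, because w.o.p. all minimizers lie in $\T$, and \eqref{eq:pi} below controls the tuples that leave $\T$.

\step{1} We first fix $y$ and study ties for the minimum. Put $\nu=v/\sigma$ and
\[
V(t)=g_t(y)/\sigma=B(t)+(a/\sigma)t+\nu t^2 ,
\]
where $B=p^TW/\sigma$. Let $P_+(t)$ be the probability that $V(u)>V(t)$ for all $u>t$, and define $P_-(t)$ with $u<t$. For $s<t$ let
\[
P(s,t)=\phi\Big(\frac{\E[V(t)-V(s)]}{\sqrt{t-s}}\Big)\,
\Prob\big(V(u)>V(s)\text{ for }s<u<t\mid V(t)=V(s)\big).
\]
For $\mathbf t=(t_0<\dots<t_q)$, with gaps $m_k=t_k-t_{k-1}$, put
\[
\pi(\mathbf t)=P_-(t_0)\prod_{k=1}^qP(t_{k-1},t_k)\;P_+(t_q).
\]

Fix $u_0\in\theta\Z\cap[1,2]$. On $[t,t+u_0]$ the drift of $V$ has slope at most $A=C(1+|t|)\ge1$. The walk $B(u)+Au$ is positive for all $u>u_0$ with probability at least $c$. By Harris's inequality and (F3), it is therefore positive on $\theta\Z\cap(0,u_0]$ with probability at most $CA\sqrt\theta$. For $t<0$ we may also insert the factor $e^{V(t+u_0)-V(t)}$, which exceeds one on the event defining $P_+(t)$. Tilting by its random part raises the slope by one, and its deterministic part is at most $Ce^{ct}$. The same argument applies to $P_-$, so
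\[
P_\pm(t)\le C(1+|t|)\sqrt\theta\,\min\{1,e^{\pm ct}\}.
\]
Given $V(t)=V(s)$, the path $V(u)-V(s)$ is a Gaussian bridge minus $\nu(u-s)(t-u)$. If this path is positive, then the bridge is positive, and for $m=t-s\ge1$ its range is at least $cm^2$. By (F2), $P(s,t)\le C(\theta/m)e^{-cm}$. Altogether,
\begin{equation}\label{eq:pi}
\pi(\mathbf t)\le C\theta e^{-c(|t_0|+|t_q|)}\prod_{k=1}^q\frac{\theta}{m_k}.
\end{equation}

Call a gap $m$ \emph{short} if $m\le\Lambda^{-2}$, and \emph{long} otherwise. For short $m$, locally uniformly in $t$,
\begin{equation}\label{eq:short}
P(t,t+m)=\frac{\{1+o(1)\}\theta}{\sqrt{2\pi}\,m},\qquad P_\pm(t+m)=P_\pm(t)+o(\sqrt\theta).
\end{equation}
The first relation follows from (F2) and (F4), because the parabola is a shift of norm $O(m^{3/2})$. For the second, drop the constraints at distance more than $\Lambda$, at a cost $O(e^{-c\Lambda^3})=o(\sqrt\theta)$. Moving $t$ by $m$ is then a shift of norm $O(m\sqrt\Lambda)$, and (F4) applies. We also record the following sums over $m\in\theta\mathbb N$:
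\begin{equation}\label{eq:sums}
\sum_{\rm short}\frac\theta m\sim\Lambda,\quad
\sum_{\rm long}\frac{\theta e^{-cm}}m=O(\log\Lambda),\quad
\sum_{\rm short}\frac\theta{\sqrt m}=O(\Lambda^{-1}),\quad
\sum_{\rm long}\frac{\theta e^{-cm}}{\sqrt m}=O(1).
\end{equation}

\step{2} Next we evaluate two sums. Let $\hat t$ minimize $V$. Clearly
\begin{equation}\label{eq:one}
\sum_tP_-(t)P_+(t)=\sum_t\Prob(\hat t=t)=1 .
\end{equation}
Gaussian integration by parts over the polyhedron $\{\hat t=t\}$ gives
\[
\E[B(t)I(\hat t=t)]=\sum_{s\ne t}\Cov\big(B(t),B(s)-B(t)\big)\frac{\pi(s\wedge t,s\vee t)}{\sqrt{|t-s|}} .
\]
Sum over $t$ and combine the terms $(s,t)$ and $(t,s)$. This yields the equality in
\begin{equation}\label{eq:two}
\sum_{s<t}\sqrt{t-s}\;\pi(s,t)=-\E[B(\hat t)]\longrightarrow\frac{k_1}{2\nu^{1/3}} .
\end{equation}
To obtain the limit, note that $\hat t$ converges to the minimizer over $\R$ and $B(\hat t)$ is uniformly integrable. By translation and scaling, $\E[B(\hat t)]\to\nu^{-1/3}\E[B(Z)]$. The function $\psi(\nu)=\E[\min_t\{B(t)+\nu t^2\}]$ equals $\nu^{-1/3}\psi(1)$, and $\psi'(1)=\E[Z^2]$. Hence $\psi(1)=-3\E[Z^2]$ and $\E[B(Z)]=-4\E[Z^2]=-k_1/2$.

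\step{3} We reduce the count to vertices. Almost surely, no $r+2$ of the $g_t$ agree at a point of an $r$-dimensional face of $\cP$. Indeed, their $r+1$ differences have a bounded density at each point, while the face is covered by $O(u^{-r})$ balls of radius $u$.

Call a point in the relative interior of an $r$-dimensional face a \emph{vertex} if exactly $r+1$ functions are minimal there and their gradients along the face are affinely independent. An active set $T$ is minimal on a polytope, and every extreme point of that polytope is a vertex. Let $z$ be an independent standard Gaussian vector in $\R^q$, and assign $T$ to the extreme point that minimizes $z^Ty$. A vertex on the boundary of $\cP$ receives at most $2^q$ sets.

At an interior vertex with indices $\mathbf t$, write
\[
z=\sum_{k=1}^qb_k(\nabla g_{t_k}-\nabla g_{t_{k-1}})=\sum_{k=0}^q(b_k-b_{k+1})\nabla g_{t_k},\qquad b_0=b_{q+1}=0 .
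\]
A subset $T$ of $\mathbf t$ is assigned to this vertex exactly when $b_k>b_{k+1}$ for every $t_k\notin T$. Let $\chi_j$ be the number of such sets of size $j+1$. It counts the ways to cut the cycle $(b_0,\dots,b_q)$ into $j+1$ decreasing runs. Almost surely these $q+1$ numbers are distinct. Permuting the $q$ gradient differences permutes $b_1,\dots,b_q$, and produces each cyclic order once. Each cyclically ordered partition into $j+1$ blocks arises from exactly one cyclic order and one set of cuts. There are $c_{q,j}$ such partitions, so
\begin{equation}\label{eq:perm}
\text{the average of $\chi_j$ over the $q!$ permutations is }c_{q,j}/q! .
\end{equation}

\step{4} Apply (F5) to $\xi_k(y)=\{g_{t_k}(y)-g_{t_{k-1}}(y)\}/\{\sigma(y)\sqrt{m_k}\}$, $k\le q$. The Jacobian matrix $H$ has rows
\[
H_k=\sqrt{m_k}\,u_k+\Gamma^T\frac{W(t_k)-W(t_{k-1})}{\sqrt{m_k}},\qquad
u_k=\nabla(a/\sigma)+(t_k+t_{k-1})\nabla\nu .
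\]
Since $\Gamma^Tp=0$, the matrix $H$ is independent of $V$. At a zero of $\xi$, the $k$th gradient difference is $\sigma\sqrt{m_k}H_k$. For $\chi=1$ or $\chi=\chi_j$, the expected sum of $\chi$ over interior vertices is therefore
\begin{equation}\label{eq:KR}
\int_{\cP}\sum_{\mathbf t}\pi(\mathbf t)\,\E[|\det H|\,\chi]\,dy .
\end{equation}
For an $r\times r$ standard Gaussian matrix $G_r$, we have $(2\pi)^{-r/2}\E|\det G_r|=2/|\mathbb S^r|$. Up to factors polynomial in $|t_0|+|t_q|$, which \eqref{eq:pi} absorbs,
\[
\E|\det H|=\det(\Gamma^T\Gamma)^{1/2}\,\E|\det G_q|+O\Big(\sum_k\sqrt{m_k}\Big).
\]
By \eqref{eq:pi} and \eqref{eq:sums}, the error term and the tuples with a long gap contribute $O(\Lambda^{q-1}\log\Lambda)$. For the remaining tuples we use \eqref{eq:short} and \eqref{eq:one}. The expected number of interior vertices is thus $\Lambda^q\{\omega(\cP)+o(1)\}$. No rank condition has been used, so this also applies to the proper faces of $\cP$. Hence the expected number of sets assigned to the boundary is at most $\{2^qM_0+o(1)\}\Lambda^{q-1}$.

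In case (a), when all gaps are short, replacing every $u_k$ by $0$ changes the law of $H$ by $o(1)$ in total variation, locally uniformly in $t_0$. By the Cauchy--Schwarz inequality, $\E[|\det H|\chi_j]$ changes by $o(1)$. After this replacement and \eqref{eq:short}, the weights in \eqref{eq:KR} are invariant under permutations of the pairs $(m_k,H_k)$. Now \eqref{eq:perm} proves (a).

In case (b), the first column of $H$ is $(\sqrt{m_k}/\sigma)_k$. The $L^2$ norm of $\det H$ is therefore $O(\max_k\sqrt{m_k})$, again up to polynomial factors. By \eqref{eq:sums}, tuples with no long gap, or with more than one, contribute $o(\Lambda^{q-1})$. If $(s,t)$ is the only long gap, expansion along the first column gives
\[
\E|\det H|=\frac{\sqrt{t-s}}{\sigma}\det(\Gamma'^T\Gamma')^{1/2}\,\E|\det G_{q-1}|+O\Big(\sum_{\rm short}\sqrt{m_k}\Big).
\]
The error term again contributes $o(\Lambda^{q-1})$. The long gap can occupy $q$ positions. By \eqref{eq:short} and \eqref{eq:two}, the value of \eqref{eq:KR} for $\chi=1$ is
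\[
q\Lambda^{q-1}\bigg\{\int_{\cP}\frac{k_1}{2\sigma\nu^{1/3}}\,da\,\omega'(dy')+o(1)\bigg\}.
\]
Finally, replace every $u_k$ by its value for the long gap. This shifts only the last $q-1$ coordinates of the short rows, so the law of $H$ changes by $o(1)$ in total variation. Thus $\E[|\det H|\chi]$ changes by $o(\sqrt{t-s})$, locally uniformly in $(s,t)$. For fixed $(s,t)$, the weights are now invariant under permutations of the pairs $(m_k,H_k)$, and \eqref{eq:perm} proves (b).
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
There is $K_0$, depending only on $d$, with the following property. Put $\rho=L^{-K_0}$, and let $(\ell_t)_{t\in\T}$ be random affine functions such that, w.o.p.,
\[
|(\ell_t-\ell_s)-(g_t-g_s)|\le\rho\sqrt{|t-s|}\quad\text{on }\cP\text{ for all }s,t\in\T .
\]
Then $\E|N_j(\ell)-N_j(g)|\to0$ for $0\le j,q<d$. Moreover, $\E[N_0(g)^2]\prec1$.
\end{lemma}

\begin{proof}
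W.o.p., $\|W(t)-W(s)\|\le L\sqrt{|t-s|}$ on $\T$. On this event $g_t-g_s$ and its gradient have norm $\prec\sqrt{|t-s|}$, and all the minimizers considered below lie in $[-L,L]$. The exponents in Steps 1--3 do not depend on $K_0$.

\step{1} Fix $y$. Say that $t$ has a \emph{right arm} of length $r$ and slack $x$ if
\[
g_{t+u}(y)-g_t(y)\ge-x-\sqrt u/L\quad\text{for all }u\in\theta\Z\cap(0,r].
\]
Define left arms in the same way. For $|t|,r\le3L$,
\begin{equation}\label{eq:arm}
\Prob(\text{arm})\prec(x+\sqrt\theta)/\sqrt r .
\end{equation}
To see this, keep only the constraints with $u\le L^{-4}$, where the drift is at most $C\sqrt u/L$. On the grid, the function $C\sqrt u/L$ is a shift of norm $O(L^{-1/2})$. So \eqref{eq:arm} follows from (F1) and (F4).

\step{2} Let $\rho'\le1/L$. Call a tuple $t_0<\dots<t_k$ in $\T\cap[-L,L]$ \emph{nearly minimal} at $y$ if
\[
g_s(y)-g_{t_i}(y)\ge-\rho'\sqrt{|s-t_i|}\quad\text{for all $i$ and all }s\in\T .
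\]
Then $t_0$ and $t_k$ have outward arms of length $1$ and slack $0$. A gap of length $m$ contains two inward arms of length $m/3$ and slack $0$. The increment across the gap is at most $\rho'\sqrt m$ in absolute value, which has probability $O(\rho')$ given the increments in those two arms. By independence and \eqref{eq:arm}, the tuple is nearly minimal with probability $\prec\theta\prod_i(\rho'\theta/m_i)$. For $k\le d$, the expected number of such tuples at $y$ is therefore $\prec(\rho')^k$.

\step{3} Put $f^\lambda=(1-\lambda)g+\lambda\ell$ for $\lambda\in[0,1]$. Suppose that $T$, of size $j+1$, is active for exactly one of $g$ and $\ell$. The set of $\lambda$ for which $T$ is active is closed, so it contains a point $\lambda$ that is not interior to it in $[0,1]$. At this $\lambda$, take an extreme point $y$ of the polytope on which $T$ is minimal. Let $y$ lie in the relative interior of an $r$-dimensional face, and let $T'\supset T$ be the set of all minimizers at $y$.

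Since $y$ is extreme, the differences of the $f^\lambda_t$, $t\in T'$, have rank $r$ along the face. If $|T'|=r+1$, their common zero would persist under small changes of $\lambda$, and $T$ would remain active. Hence $|T'|\ge r+2$. So $T$ lies in a tuple of size $\max\{j+1,r+2\}$ that is minimal for $f^\lambda$ at $y$.

Take a $\rho$-net of the face with $O(\rho^{-r})$ points. At the net point closest to $y$, this tuple is nearly minimal with $\rho'=L^C\rho$. By Step 2, the expected number of such tuples is $\prec\rho^{-r}\rho^{r+1}=\rho$. Each tuple has boundedly many subsets. The first assertion follows if $K_0$ is large.

\step{4} Let $s<t$ both be active for $g$, with $m=t-s\ge2\theta$, and put $r=\theta\lfloor m/(2\theta)\rfloor$. Each of $s,t$ is nearly minimal at some point of a $\rho$-net of $\cP$, and the net has $\prec1$ points. At these net points there are four arms of length $r$ and slack $0$ from $s$ and $t$. There are also outward arms of length $1$ and slack $\prec\sqrt r$ from $s-r$ and $t+r$. The six arms use disjoint increments, so they occur with probability $\prec(\theta/r)^2r\prec\theta^2/m$. For $m\le\theta$ we use $\Prob(t\text{ is active})\prec\theta$. Summing over $s$ and $t$ gives $\E[N_0(g)^2]\prec1$.
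\end{proof}

\subsection{Proof of Theorem \ref{thm}}

We need a Gaussian approximation whose error is small relative to every local increment. Portnoy \cite{Portnoy} obtains a nearly root-$n$ approximation on dyadic grids of polynomial mesh from the finite-sample density of regression quantiles. We need finer grids and overwhelming probability, and prove the following lemma by a different method after the proof of the theorem.

\begin{lemma}[Local coupling]\label{lem:couple}
Assume Conditions (i) and (ii), and let $L^3/n\le\eta\le n^{-1/2}$ and $\tau_k=k\eta$. On an enlarged probability space there are independent $N(0,I_d)$ vectors $\zeta_k$ such that the following holds w.o.p. For all $\tau_k<\tau_l$ in $[\varepsilon/2,1-\varepsilon/2]$, with $\Delta=\tau_l-\tau_k$,
\[
\bigg\|(\hat\beta-\beta)(\tau_l)-(\hat\beta-\beta)(\tau_k)-\sqrt{\frac\eta n}\sum_{k<i\le l}J(\tau_i)^{-1}\Sigma^{1/2}\zeta_i\bigg\|
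\le CL^3\big\{(n\eta)^{-1/4}+\sqrt\Delta\big\}\sqrt{\frac\Delta n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm}]
If $\eta>n^{-1/2}$, we apply Lemma \ref{lem:couple} to a refinement of the grid with mesh of order $n^{-1/2}$.

\step{1} We expand the objective near a grid level $\tau^*$ within $O(\delta)$ of the range of the modal level. Put $D^*(t)=\delta^{-2}\{D(\tau^*+\delta t)-D(\tau^*)\}$. By Lemma \ref{lem:couple}, w.o.p. all increments of $\hat\beta-\beta$ on the grid are $O(L^3\sqrt{\Delta/n})$. The derivative of $\{\beta(\tau+h)-\beta(\tau-h)\}/(2h)$ is $\beta''(\tau)+O(h^2)$, and $h^2/\delta=O(n^{-c})$. By compactness, $s_x(\tau)-s_x(\tau_x)\ge c(\tau-\tau_x)^2$ on $\X_0\times[\varepsilon,1-\varepsilon]$. Since $nh^2\delta^3=1$, it follows that
\begin{equation}\label{eq:loc}
x^TD^*(t)\ge ct^2-C-CL^3\sqrt{|t|}\qquad\text{if }\tau_x-\tau^*=O(\delta).
\end{equation}
For such $x$, all minimizers have $|t|\le CL^2$, and we may restrict $t$ to $\T$.

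On $\T$, expand $\beta'$ to second order at $\tau^*$, and replace $J(\tau_i)$ by $J(\tau^*)$ in Lemma \ref{lem:couple}. As $\delta L^3=o(h)$, the sums near $\tau^*+h$ and $\tau^*-h$ involve disjoint sets of the $\zeta_i$. We obtain, w.o.p. and for all $s,t\in\T$,
\begin{multline}\label{eq:expand}
\Big\|D^*(t)-D^*(s)-\frac{t-s}{\delta}\beta''(\tau^*)-\frac{t^2-s^2}{2}\beta'''(\tau^*)-\Omega(\tau^*)^{1/2}\{W(t)-W(s)\}\Big\|\\
\prec\big\{(n\eta)^{-1/4}+n^{-c}\big\}\sqrt{|t-s|}.
\end{multline}
Here $W$ is a standard Brownian motion sampled on $\T$. It depends only on the $\zeta_i$ with $\tau_i$ within $\delta L^3$ of $\tau^*\pm h$. If $K$ is large, the error in \eqref{eq:expand} is $o(\rho)\sqrt{|t-s|}$.

\step{2} In case (a), take $\tau^*$ nearest to $\tau_0$, and let $y$ be affine coordinates on $\X_0$. Put $\ell_t=x^TD^*(t)$ and
\[
a=x^T\beta''(\tau^*)/\delta,\qquad v=x^T\beta'''(\tau^*)/2,\qquad p=\Omega(\tau^*)^{1/2}x .
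\]
The coefficients of $a$ are $O(\theta)$, because $x^T\beta''(\tau_0)=0$ on $\X_0$. The measure $\omega$ is the pullback of the uniform distribution on a hemisphere under $p/\|p\|$, so $\omega(\cP)\to\omega_{\tau_0}(\X_0)$. Lemmas \ref{lem:gauss}(a) and \ref{lem:stable} prove (a).

\step{3} In case (b), fix a large $w$. Take equally spaced grid levels $\tau_i^*$, with spacing asymptotic to $w\delta$, that cover the range of the modal level. By Lemma \ref{lem:levels}, the slabs $\{x\in\X_0:\tau_i^*\le\tau_x\le\tau_{i+1}^*\}$ are polytopes, and their number of faces is bounded independently of $w$. There are $O(1/(w\delta))$ slabs.

Consider the slab starting at $\tau^*=\tau_i^*$. By Lemma \ref{lem:levels} and compactness, there is a bounded vector $e$ parallel to $\X_0$ with $e^T\beta''(\tau^*)=1$. Write $x=x'+\delta ae$ with $x'^T\beta''(\tau^*)=0$. On the slab,
\[
a=-2v_x(\tau_x-\tau^*)/\delta+O(\delta).
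\]
In the coordinates $y=(a,x')$ the slab is thus a bounded polytope $\cP_i$. By \eqref{eq:expand}, Lemma \ref{lem:stable} applies to $\ell_t=x^TD^*(t)$ and
\[
g^i_t=at+\tfrac12x'^T\beta'''(\tau^*)t^2+x'^T\Omega(\tau^*)^{1/2}W(t).
\]
This family has the form required by Lemma \ref{lem:gauss}(b). Let $I_{n,i}$ be the integral in that lemma. The $I_{n,i}$ are bounded for fixed $w$.

Suppose that $\tau_i^*$ converges to an interior point $\tau$ of the range. Then $\X_\tau$ has dimension $q-1$ and meets the relative interior of $\X_0$. The polytope $\cP_i$ converges to $\{x'\in\X_\tau,\ -2v_{x'}w\le a\le0\}$, and
\[
I_{n,i}\to k_1w\int_{\X_\tau}(v_x/\sigma_x)^{2/3}\,\omega_\tau(dx)>0 .
\]
By dominated convergence, $\delta\sum_iI_{n,i}$ converges to $k_1$ times the double integral in the theorem.

\step{4} Finally we assemble the slabs. An active set is minimal on a convex set. If it is counted in $k$ slabs, it is also active on the $k-1$ walls between them. Each wall has dimension $q-1$ and constant modal level. By Lemmas \ref{lem:gauss}(a) and \ref{lem:stable}, a wall carries on average at most $\{C_0+o(1)\}\Lambda^{q-1}$ active sets of size $j+1$. Here and below $C_0$ does not depend on $w$. Therefore
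\[
\limsup_n\frac{\delta}{\Lambda^{q-1}}\,\E\Big|N_j-\sum_iN_j(g^i)\Big|\le\frac{C_0}{w}.
\]
The errors in Lemma \ref{lem:gauss}(b), summed over $i$, obey the same bound. Letting $w\to\infty$ gives the asymptotics of $\E[N_j]$.

Each $g^i$ shares variables $\zeta_k$ with only $O(L^3)$ of the other families. By Lemma \ref{lem:stable}, the variance of $\sum_iN_0(g^i)$ is at most $L^C$ times the number of slabs, which is $o(\delta^{-2})$. Together with the last display, this proves that $N/\E[N]\to1$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Write $b=n\eta$, $\bar X=n^{-1}\sum_iX_i$, $J_k=J(\tau_k)$ and $f_{ik}=1/s_{X_i}(\tau_k)$. Put
\[
\Psi_n(\gamma)=\frac1n\sum_iX_iI(Y_i\le X_i^T\gamma),\qquad \Psi(\gamma)=\E[\Psi_n(\gamma)].
\]
All levels below lie in $[\varepsilon/3,1-\varepsilon/3]$. The map $\Psi$ is twice continuously differentiable near the curve $\beta$. We have $\Psi(\beta(\tau))=\tau\E[X]$, $\Psi'(\beta(\tau))=J(\tau)$ and $J(\tau)\beta'(\tau)=\E[X]$.

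\step{1} The maximal inequality for VC classes \cite[Lemma 1]{OKH}, Talagrand's inequality \cite{Talagrand} and a union bound show that the following hold w.o.p.
\begin{enumerate}
\item[(E1)] $\sup_\gamma\|\Psi_n(\gamma)-\Psi(\gamma)\|+\|\bar X-\E[X]\|\le L/\sqrt n$.
\item[(E2)] If $\gamma$ is within $c$ of the curve and $L^2/n\le r\le c$, then the oscillation of $\Psi_n-\Psi$ on the ball of radius $r$ about $\gamma$ is at most $CL\sqrt{r/n}$. Also, at most $Cnr$ observations satisfy $|Y_i-X_i^T\gamma|\le r$.
\item[(E3)] For every $k$, the average of $X_iX_i^TI(Y_i>X_i^T\beta(\tau_k))$ is within $L/\sqrt n$ of $(1-\tau_k)\Sigma$. With the extra weights $f_{ik}$, it is within $L/\sqrt n$ of $(1-\tau_k)J_k$.
\end{enumerate}
Almost surely no hyperplane contains more than $d$ observations. The first order condition \cite[Lemma 4]{OKH} then gives $\|\Psi_n(\hat\beta(\tau))-\tau\bar X\|\le C/n$.

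Suppose that $\gamma$ is close to $\beta(\tau)$ and that $R=\tau\bar X-\Psi_n(\gamma)$ has norm at most $r$, where $L^2/n\le r=o(1)$. By (E2), for a large constant $C_1$ and every unit vector $u$,
\[
u^T\{\Psi_n(\gamma+C_1ru)-\tau\bar X\}\ge r .
\]
Since $u^T\Psi_n(\gamma+\lambda u)$ is nondecreasing in $\lambda$, the first order condition forces $\|\hat\beta(\tau)-\gamma\|\le C_1r$. Using (E2) again, we get
\begin{equation}\label{eq:newton}
\hat\beta(\tau)-\gamma=J(\tau)^{-1}R+O\big(L\sqrt{r/n}+r\|\gamma-\beta(\tau)\|+r^2\big)=O(r).
\end{equation}
In particular, $\|\hat\beta(\tau)-\beta(\tau)\|\le CL/\sqrt n$ uniformly in $\tau$.

\step{2} We construct a moving hyperplane that tracks $\hat\beta$. At the first grid level above $\varepsilon/3$ put $\gamma_k=\beta(\tau_k)$, and continue by
\[
R_k=\tau_k\bar X-\Psi_n(\gamma_k),\qquad
\gamma_{k+1}=\gamma_k+\beta(\tau_{k+1})-\beta(\tau_k)+J_k^{-1}[R_k].
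\]
Here $[R]$ is the projection of $R$ onto the ball of radius $c_0\eta$. We take $c_0$ so small that $x^T\gamma_{k+1}>x^T\gamma_k$ for all $x\in\X$ and all samples.

We claim that, under (E1)--(E3), $\|R_k\|\le L/\sqrt n$ and $\|\gamma_k-\beta(\tau_k)\|\le CL/\sqrt n$ for all $k$. Both bounds hold at the start. If they hold at $k$, then
\begin{equation}\label{eq:drift}
J_k(\gamma_{k+1}-\gamma_k)=\eta\bar X+[R_k]+O(\eta L/\sqrt n).
\end{equation}
With (E2) this gives $R_{k+1}=R_k-[R_k]+O(L\sqrt b/n)$. As $L\sqrt b/n=o(\eta)$,
\[
\|R_{k+1}\|\le\max\{\|R_k\|-c_0\eta/2,\ CL\sqrt b/n\}.
\]
This proves the first bound at $k+1$, and \eqref{eq:newton} gives the second with a fixed constant.

The last display also shows that, once the level has advanced by $O(L/\sqrt n)$, we have $\|R_k\|\le CL\sqrt b/n$ and $[R_k]=R_k$. This happens before the level reaches $\varepsilon/2$. From then on, \eqref{eq:newton} and the recursion give
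\begin{equation}\label{eq:sumR}
(\hat\beta-\beta)(\tau_l)-(\hat\beta-\beta)(\tau_k)=\sum_{k<i\le l}J_i^{-1}R_i+O(L^2b^{1/4}/n).
\end{equation}

\step{3} Let $\mathcal F_k$ be generated by all the $X_i$, the indicators $I(Y_i\le X_i^T\gamma_j)$ for $j\le k$, and the auxiliary randomness used up to step $k$. Then $\gamma_{k+1}$ is $\mathcal F_k$-measurable. Because the hyperplanes increase, the responses above $\gamma_k$ are independent given $\mathcal F_k$, and each is conditioned only to exceed $X_i^T\gamma_k$. Thus $n\{\Psi_n(\gamma_{k+1})-\Psi_n(\gamma_k)\}$ is a sum of the $X_i$ with conditionally independent Bernoulli weights. Under the bounds of Step 2, their success probabilities are
\[
I(Y_i>X_i^T\gamma_k)\,\frac{f_{ik}X_i^T(\gamma_{k+1}-\gamma_k)+O(\eta L/\sqrt n)}{1-\tau_k}.
\]
After the initial phase, the numerator equals $\eta\{1+O(L/\sqrt b)\}$. By (E2) and (E3), the conditional mean of the sum is $nJ_k(\gamma_{k+1}-\gamma_k)+O(\eta L\sqrt n)$. Its conditional covariance is $\Sigma_k=b\Sigma+O(L\sqrt b)$. Let $U_{k+1}$ be the conditional mean minus the sum. By \eqref{eq:drift},
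\[
nR_{k+1}=U_{k+1}+O(\eta L\sqrt n).
\]

Apply (F6) conditionally on $\mathcal F_k$, with $\lambda=L^2$. This produces $\zeta_{k+1}\sim N(0,I_d)$, independent of $\mathcal F_k$, such that $\|U_{k+1}-\Sigma_k^{1/2}\zeta_{k+1}\|\le L^2$ outside conditional probability $Ce^{-cL^2}$. These errors are martingale differences with polynomially bounded second moments. The matrices $\Sigma_k^{1/2}-\sqrt b\,\Sigma^{1/2}$ are predictable and are $O(L)$ w.o.p. Truncation and the Azuma--Hoeffding inequality give, w.o.p. for all pairs of levels in the lemma,
\[
\Big\|\sum_{k<i\le l}J_i^{-1}\big(U_i-\sqrt b\,\Sigma^{1/2}\zeta_i\big)\Big\|\le CL^3\sqrt{l-k}.
\]
Substitute this in \eqref{eq:sumR}. The total error is $O\big(L^2b^{1/4}/n+L^3\sqrt{l-k}/n+L\Delta/\sqrt n\big)$, which is within the stated bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Take an auxiliary grid with $n\eta\asymp L^K$ that satisfies Condition (v). Apply \eqref{eq:newton} with $\gamma=\hat\beta(\tau_k)$ and $r=C\eta$. W.o.p., $\|\hat\beta(\tau)-\hat\beta(\tau_k)\|\le C\eta$ whenever $|\tau-\tau_k|\le\eta$. By (E2), these solutions interpolate observations from a set of size $O(n\eta)$. Hence $D$ takes $\prec1$ values between consecutive grid levels. The oscillation of $D^*$ there is $O(\eta/(h\delta^2))=O(\sqrt{n\eta\theta})\prec\sqrt\theta$.

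Work on $\X_0$ in case (a), and on one slab with $w=1$ in case (b). Suppose that a level minimizes the objective at some $x$. The nearest grid point $t$ minimizes $\ell$ up to an error $\prec\sqrt\theta$. By \eqref{eq:loc} and \eqref{eq:expand}, $|t|\le L$. At some point of a $\rho$-net, $t$ then has two arms of length $1$ and slack $\prec\sqrt\theta$. By \eqref{eq:arm}, this has probability $\prec\theta$ for each $t$. Summing over $t$ and over the slabs proves both upper bounds.

For the lower bound, \eqref{eq:loc} shows that w.o.p. every minimizer at every $x$ is within $CL^2\delta$ of $\tau_x$. In case (b) the modal levels fill an interval, so at least $c/(L^2\delta)$ distinct vectors $D(\tau)$ are selected. \qed

\subsection{Proof of Corollary \ref{cor}}

Write $x(u)=x+ue$ and $\tau(u)=\tau_{x(u)}$. By Lemma \ref{lem:levels} and the implicit function theorem, $\tau'(0)=-e^T\beta''(\tau_x)/(2v_x)\ne0$. Put $\Delta_n=|\tau(r_n)-\tau(-r_n)|$, so that $\Delta_n\asymp r_n$.

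Steps 3 and 4 in the proof of Theorem \ref{thm} apply with $q=1$ to the segment $|u|\le r_n$. It has about $\Delta_n/(w\delta)\ge cL^K$ slabs, which is enough for the variance bound if $K$ is large. By Remark \ref{rem:gp}, the number of jumps is w.o.p. one less than the number of active levels. It therefore equals
\[
\{1+o_\Prob(1)\}\,k_1(v_x/\sigma_x)^{2/3}\Delta_n/\delta .
\]
W.o.p., $|\hat\tau_{x(u)}-\tau(u)|\le CL^2\delta$ and $\|\hat\beta-\beta\|\le CL/\sqrt n=o(\delta)$ uniformly. The sum of the signed jumps is hence
\[
\hat m(x(r_n))-\hat m(x(-r_n))-\int_{-r_n}^{r_n}e^T\hat\beta(\hat\tau_{x(u)})\,du
=\int_{-r_n}^{r_n}s_{x(u)}(\tau(u))\tau'(u)\,du+O(L^2\delta).
\]
Its absolute value is $\{1+o(1)\}s_x(\tau_x)\Delta_n$. Dividing by the number of jumps gives the first assertion.

Finally, take $\tau^*$ nearest to $\tau_x$. By \eqref{eq:loc} and \eqref{eq:expand}, $(\hat\tau_x-\tau_x)/\delta$ converges in distribution to $\argmin_t\{\sigma_xB(t)+v_xt^2\}$, which has the law of $(\sigma_x/v_x)^{2/3}Z$. The delta method and Slutsky's lemma give the second assertion. \qed

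\begin{thebibliography}{99}
\bibitem{AW} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{Baxter} G. Baxter. A combinatorial lemma for complex numbers. \emph{Annals of Mathematical Statistics}, 32:901--904, 1961.
\bibitem{Chen} Y.-C. Chen, C.R. Genovese, R.J. Tibshirani, and L. Wasserman. Nonparametric modal regression. \emph{Annals of Statistics}, 44:489--514, 2016.
\bibitem{DHZ} H. Deng, Q. Han, and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. \emph{Annals of Statistics}, 49:2021--2052, 2021.
\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications, Vol. II}, 2nd edition. Wiley, 1971.
\bibitem{FH} E.S. Finn and E. Horta. Convolution mode regression. arXiv:2412.05736, 2024.
\bibitem{G11} P. Groeneboom. Vertices of the least concave majorant of Brownian motion with parabolic drift. \emph{Electronic Journal of Probability}, 16, 2011.
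\bibitem{GW} P. Groeneboom and J.A. Wellner. Computing Chernoff's distribution. \emph{Journal of Computational and Graphical Statistics}, 10:388--400, 2001.
\bibitem{KVZ} Z. Kabluchko, V. Vysotsky, and D. Zaporozhets. Convex hulls of random walks: expected number of faces and face probabilities. \emph{Advances in Mathematics}, 320:595--629, 2017.
\bibitem{KS} G.C.R. Kemp and J.M.C. Santos Silva. Regression towards the mode. \emph{Journal of Econometrics}, 170:92--101, 2012.
\bibitem{KB} R. Koenker and G. Bassett. Regression quantiles. \emph{Econometrica}, 46:33--50, 1978.
\bibitem{MW} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics}, 28:1083--1104, 2000.
\bibitem{OKH} H. Ota, K. Kato, and S. Hara. Quantile regression approach to conditional mode estimation. \emph{Electronic Journal of Statistics}, 13:3120--3160, 2019. arXiv:1811.05379.
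\bibitem{Portnoy} S. Portnoy. Nearly root-$n$ approximation for regression quantile processes. \emph{Annals of Statistics}, 40:1714--1736, 2012.
\bibitem{Talagrand} M. Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126:505--563, 1996.
\bibitem{YL} W. Yao and L. Li. A new regression model: modal linear regression. \emph{Scandinavian Journal of Statistics}, 41:656--671, 2014.
\bibitem{Zaitsev} A.Yu. Zaitsev. On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. \emph{Probability Theory and Related Fields}, 74:535--566, 1987.
\bibitem{ZKR} T. Zhang, K. Kato, and D. Ruppert. Bootstrap inference for quantile-based modal regression. \emph{Journal of the American Statistical Association}, 118:122--134, 2023.
\bibitem{Ziegler} G.M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
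\end{thebibliography}
\end{document}
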